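\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Exact Number of Proximal Steps Needed to Reach a Weakly Sharp Normalized Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Sultana and Valecha proved that the proximal point algorithm solves a jointly convex generalized Nash game in finitely many steps if the set of normalized equilibria is weakly sharp and the regularized Nikaido--Isoda function is convex in its first argument. We show that this convexity forces the equilibrium to be unique, and we extend their results to games with many equilibria. Our main theorem gives the exact worst-case number of proximal steps needed to find an equilibrium. The upper bound is attained by moving a prescribed distance beyond each proximal point. The lower bound holds for every deterministic method that accesses the game through proximal steps, and there is no gap between the two. For monotone games with sharpness modulus $\gamma$, proximal parameter $r$ and initial distance $\Delta r\gamma$, the optimal number of steps is $\Delta/2+\frac14\ln\Delta+O(1)$. The proximal point algorithm needs exactly $\lceil\Delta\rceil$ steps in the worst case, against the earlier estimate $\Delta^2+1$. As an application, we obtain logarithmic estimates for games with quadratic losses.
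}

\section{Introduction}

In a generalized Nash equilibrium problem, the strategies available to a player depend on the choices of the others. We consider the jointly convex games of Rosen \cite{rosen}. There are $N$ players, player $i$ chooses $x_i\in\R^{n_i}$, and the profile $x=(x_{-i},x_i)\in\R^n$ must belong to a closed convex set $X$. Given $x_{-i}$, player $i$ solves
\[
\min_{z_i}\ \theta_i(x_{-i},z_i)\quad\text{subject to}\quad (x_{-i},z_i)\in X .
\]
Put $F(x)=(\nabla_{x_i}\theta_i(x))_{i=1}^N$. A \emph{normalized Nash equilibrium} (NNE) is a solution of the variational inequality $VI(F,X)$, that is, a point $x^*\in X$ with
\[
\ip{F(x^*)}{x-x^*}\ge0\quad\text{for all }x\in X.
\]
If each loss is convex in its player's own variable, every NNE is an equilibrium of the game \cite{ffp}. We write $X^*$ for the set of NNE.

Finite termination is usually derived from a sharpness property of the solution set. This was done for minimization by Ferris \cite{ferris} and Burke--Ferris \cite{burke}, and for variational inequalities by Marcotte--Zhu \cite{marcotte}, Xiu--Zhang \cite{xiu} and Matsushita--Xu \cite{matsushita}. For equilibrium problems, Moudafi \cite{moudafi} and Nguyen--Ansari--Qin \cite{nguyen} used linear conditioning of the bifunction. Sultana and Valecha \cite{sv} brought both notions to jointly convex games, assuming that the regularized Nikaido--Isoda function $\psi_a$ is convex in its first argument. They proved that weak sharpness of $X^*$, an error bound for the regularized gap function, and linear conditioning of $\psi_a$ are equivalent, and that the proximal point algorithm (PPA) then terminates.

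To compare step counts, let $\gamma$ be the modulus of sharpness, $r$ the proximal parameter, and $\Delta=\dist(x_0,X^*)/(r\gamma)$. The estimate $\Delta^2+1$ for the PPA is given in \cite{sv} for quadratic games, and by Al-Homidan--Ansari--Nguyen \cite[Theorem 4.6]{aan} for monotone variational inequalities. For convex minimization, a count linear in $\Delta$ is classical \cite[Section 5.1]{bertsekas}. For monotone problems, the best count we know of comes from the accelerated proximal methods of Kim \cite{kim} and Park--Ryu \cite{park}, whose residual bounds give $\lfloor\Delta\rfloor+1$ steps (Remark \ref{rem:compare}). These methods are exactly optimal for reducing the residual \cite{park}; see also \cite{jia}. Their bounds make no use of sharpness, so they do not settle how quickly an exact solution can be found.

In this work we settle that question. Suppose that $F$ is monotone with modulus $\mu\ge0$, and define
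\[
\Phi_r(\rho)=\inf_{q>0}\left[\rho^2+\Big(q+\frac{r\gamma\sqrt{\rho^2+q^2}+r\mu(\rho^2+q^2)}{q}\Big)^2\right]^{1/2}.
\]
Our main result, Theorem \ref{thm:main}, says the following.
\begin{quote}
\emph{A deterministic method can guarantee an exact NNE after $K$ proximal steps with parameter $r$, in every dimension and from every starting point within distance $D$ of $X^*$, if and only if $D\le\Phi_r^K(0)$.}
\end{quote}
Here $\Phi_r^K$ is the $K$-fold composition. The upper bound needs only a growth inequality, without monotonicity or convexity of $\psi_a$. The lower bound holds already for two-player games with quadratic losses. With $\mu=a/2$, the threshold is exact for the class of games considered in \cite{sv}. For $\mu=0$ the counts compare as follows.
\begin{center}
\begin{tabular}{ll}
PPA, earlier estimate \cite{aan,sv} & $\Delta^2+1$\\
accelerated PPA, from \cite{kim,park} & $\lfloor\Delta\rfloor+1$\\
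PPA, exact worst case (Theorem \ref{thm:ppa}) & $\lceil\Delta\rceil$\\
best possible (Theorems \ref{thm:main} and \ref{thm:size}) & $\Delta/2+\frac14\ln\Delta+O(1)$
\end{tabular}
\end{center}
We also show that the leading term $\Delta/2$ is attained by a method that knows neither $\gamma$ nor the initial distance.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:sharp} characterizes weak sharpness without convexity of $\psi_a$. Section \ref{sec:cond} introduces the growth inequality and relates it to the hypotheses of \cite{sv}. Section \ref{sec:finite} contains the termination results, the lower bound and the application to quadratic games.

\section{Preliminaries and Notations}\label{sec:prelim}

Throughout, we assume the following.
\begin{itemize}
\item[(A1)] $X\subseteq\R^n$ is closed and convex, and $X^*\neq\emptyset$.
\item[(A2)] Each $\theta_i:\R^n\to\R$ is continuously differentiable, and convex in $x_i$.
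\end{itemize}
The set $X^*$ is closed. We write $d(x)=\dist(x,X^*)$ and, when $X^*$ is convex, $Px$ for the projection of $x$ onto $X^*$. The tangent and normal cones of a convex set $C$ are $T_C$ and $N_C$, the polar of a cone $C$ is $C^\circ$, and $B$ is the closed unit ball. For $\mu\ge0$, the game is \emph{$\mu$-monotone} if
\[
\ip{F(x)-F(y)}{x-y}\ge\mu\norm{x-y}^2\quad\text{for all }x,y\in X.
\]
In this case $X^*$ is convex, and it is a singleton if $\mu>0$ \cite[Section 2.3]{fp}.

For $a>0$, the regularized Nikaido--Isoda (NI) function and the regularized gap function are
\[
\psi_a(x,y)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(x_{-i},y_i)\big]-\frac a2\norm{x-y}^2,
\qquad V_a(x)=\max_{y\in X}\psi_a(x,y).
\]
The theorems of \cite{sv} rest on the following hypothesis, which we do not assume unless it is stated.
\begin{itemize}
\item[(H$_a$)] $\psi_a(\cdot,y)$ is convex on $X$ for every $y\in X$.
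\end{itemize}

\begin{lemma}[von Heusinger--Kanzow \cite{hk}; see also \cite{sv}]\label{lem:gap}
The function $V_a$ is continuously differentiable. At every $x^*\in X^*$ it satisfies $V_a(x^*)=0$ and $\nabla V_a(x^*)=F(x^*)$.
\end{lemma}

The proximal step used in \cite{sv}, with centre $x\in\R^n$ and parameter $r>0$, asks for $y\in X$ such that
\[
\psi_a(y,z)-\tfrac1r\ip{z-y}{y-x}\le0\quad\text{for all }z\in X.
\]
As a function of $z$, the left side is concave, vanishes at $y$, and has gradient $-F(y)-(y-x)/r$ there. The condition is therefore equivalent to
\begin{equation}\label{eq:prox}
\ip{rF(y)+y-x}{z-y}\ge0\quad\text{for all }z\in X.
\end{equation}
Let $J_r(x)$ be the set of $y\in X$ satisfying \eqref{eq:prox}. We allow $r=0$, which gives the projection onto $X$. For a monotone game, \eqref{eq:prox} is a strongly monotone variational inequality, so $J_r(x)$ is a single point.

Our worst-case examples are built with the next lemma. Let $E_\ell=\{(w,w):w\in\R^\ell\}\subset\R^{2\ell}$.

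\begin{lemma}\label{lem:game}
Let $Z\subseteq\R^j$ be nonempty, closed and convex. Let $G(z)=Sz+\mu z+b$ with $S$ skew-symmetric and $\mu\ge0$, and let $U:\R^j\to E_\ell$ be linear and norm-preserving. There is a two-player game with quadratic losses satisfying (A2) for which $X=UZ$ and $F(Uz)=UG(z)$. This game is $\mu$-monotone, it satisfies (H$_{2\mu}$) if $\mu>0$, and
\[
J_r(x)=UJ^G_r(U^Tx),
\]
where $J_r^G$ is defined by \eqref{eq:prox} with $(G,Z)$ in place of $(F,X)$.
\end{lemma}

\begin{proof}
Write $Uz=(Wz,Wz)/\sqrt2$, where $W^TW=I$. Put
\[
H(w)=\tfrac1{\sqrt2}WG(\sqrt2\,W^Tw),\quad
\theta_1(x)=\ip{H(x_2)}{x_1},\quad \theta_2(x)=\ip{H(x_1)}{x_2}.
\]
Then $F(x)=(H(x_2),H(x_1))$, so $F(Uz)=UG(z)$. Substitution in \eqref{eq:prox} gives the formula for $J_r$. The identity $\ip{G(z)-G(z')}{z-z'}=\mu\norm{z-z'}^2$ gives $\mu$-monotonicity. Since each loss is linear in its player's variable,
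\[
\psi_{2\mu}(Uz,Uz')=\ip{G(z)}{z-z'}-\mu\norm{z-z'}^2=\ip{G(z')}{z-z'},
\]
which is affine in $z$.
\end{proof}

\section{Weakly Sharp Sets of Normalized Nash Equilibria}\label{sec:sharp}

We use the definition of \cite{sv}, which adapts the one for variational inequalities \cite{marcotte}.

\begin{definition}
The set $X^*$ is \emph{weakly sharp with modulus $\gamma>0$} if it is convex and
\[
-F(x^*)+\gamma B\subseteq\bigcap_{z\in X^*}[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for all }x^*\in X^*.
\]
\end{definition}

By the definition of the polar, this inclusion says that
\begin{equation}\label{eq:cone}
\ip{F(x^*)}{v}\ge\gamma\norm v\quad\text{for all }x^*,z\in X^*,\ v\in T_X(z)\cap N_{X^*}(z).
\end{equation}
We shall also use the fact that, whenever $X^*$ is convex,
\begin{equation}\label{eq:perp}
\ip{F(x^*)}{z-z'}=0\quad\text{for all }x^*,z,z'\in X^*.
\end{equation}
Indeed, $x^*$ minimizes the linear function $\ip{F(x^*)}{\cdot}$ on $X^*$. If $x^*$ is in the relative interior of $X^*$, this function is therefore constant on $X^*$. The general case follows from the continuity of $F$.

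The next lemma follows the argument of \cite{marcotte} and \cite[Theorem 3.1]{aan}.

\begin{lemma}\label{lem:sharp}
Let $X^*$ be convex. Then $X^*$ is weakly sharp with modulus $\gamma$ if and only if
\begin{equation}\label{eq:sharp}
\ip{F(x^*)}{x-x^*}\ge\gamma\, d(x)\quad\text{for all }x\in X,\ x^*\in X^*.
\end{equation}
\end{lemma}

\begin{proof}
For $x\in X$ we have $x-Px\in T_X(Px)\cap N_{X^*}(Px)$. Hence \eqref{eq:cone} and \eqref{eq:perp} imply \eqref{eq:sharp}.

Conversely, let $z\in X^*$ and $v\in T_X(z)\cap N_{X^*}(z)$. Choose $t_k\downarrow0$ and $v_k\to v$ with $z+t_kv_k\in X$. Since $d(z+t_kv)=t_k\norm v$, relations \eqref{eq:perp} and \eqref{eq:sharp} give
\[
t_k\ip{F(x^*)}{v_k}\ge\gamma\,d(z+t_kv_k)\ge\gamma t_k(\norm v-\norm{v-v_k}).
\]
Dividing by $t_k$ and passing to the limit gives \eqref{eq:cone}.
\end{proof}

The characterizations in \cite[Theorems 3.1 and 4.1]{sv} hold in local form without (H$_a$).

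\begin{theorem}\label{thm:equiv}
Let $X^*$ be compact and convex, and let $a>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $X^*$ is weakly sharp with some modulus.
\item[(ii)] There are $c,\eta>0$ such that $\psi_a(x,Px)\ge c\,d(x)$ for all $x\in X$ with $d(x)\le\eta$.
\item[(iii)] There are $c,\eta>0$ such that $V_a(x)\ge c\,d(x)$ for all $x\in X$ with $d(x)\le\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $F$ is uniformly continuous on a compact neighbourhood of $X^*$. The mean value theorem, applied to each $\theta_i(x_{-i},\cdot)$, therefore gives
\[
\psi_a(x,Px)=\ip{F(Px)}{x-Px}+o(d(x))
\]
uniformly as $d(x)\to0$. So (i) implies (ii) by Lemma \ref{lem:sharp}. Since $V_a(x)\ge\psi_a(x,Px)$, (ii) implies (iii).

Assume (iii), and let $x\in X$. For small $t>0$ we have $V_a(Px+t(x-Px))\ge ct\,d(x)$. Lemma \ref{lem:gap} then gives
\begin{equation}\label{eq:pointwise}
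\ip{F(Px)}{x-Px}\ge c\,d(x)\quad\text{for all }x\in X.
\end{equation}
Let $A$ be the affine hull of $X^*$, and let $M>0$ bound $\norm F$ on $X^*$. By \eqref{eq:perp} and \eqref{eq:pointwise}, $c\,d(x)\le M\dist(x,A)$. Now fix $x^*\in X^*$ and apply \eqref{eq:pointwise} to $x^t=x^*+t(x-x^*)$, where $0<t\le1$. Using \eqref{eq:perp} again,
\[
t\ip{F(Px^t)}{x-x^*}\ge c\,d(x^t)\ge c\dist(x^t,A)=ct\dist(x,A).
\]
Divide by $t$ and let $t\downarrow0$. Since $Px^t\to x^*$, we obtain $\ip{F(x^*)}{x-x^*}\ge(c^2/M)\,d(x)$. Lemma \ref{lem:sharp} gives (i).
\end{proof}

\begin{remark}
The restriction $d(x)\le\eta$ is needed. Take $X=[0,1]\times[0,\infty)$, $\theta_1=0$ and $\theta_2=x_2$. Then $X^*=[0,1]\times\{0\}$ is weakly sharp with modulus $1$, but $V_a\le1/(2a)$ everywhere.
\end{remark}

\section{Linear Conditioning and a Growth Inequality}\label{sec:cond}

In the terminology of \cite{moudafi,sv}, $\psi_a$ is \emph{linearly conditioned with constant $\gamma$} if $\psi_a(x,Px)\ge\gamma\,d(x)$ for all $x\in X$. Our upper bounds use only the following related property.

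\begin{definition}
Let $\gamma>0$ and $\mu\ge0$. The game is \emph{$(\gamma,\mu)$-conditioned} if
\begin{equation}\label{eq:cond}
\ip{F(x)}{x-x^*}\ge\gamma\,d(x)+\mu\,d(x)^2\quad\text{for all }x\in X,\ x^*\in X^*.
\end{equation}
\end{definition}

\subsection{Relation to Weak Sharpness and to the Regularized NI Function}

\begin{theorem}\label{thm:cond}
\begin{itemize}
\item[(a)] If the game is $\mu$-monotone and $X^*$ is weakly sharp with modulus $\gamma$, then the game is $(\gamma,\mu)$-conditioned.
\item[(b)] Under (H$_a$) the game is $a/2$-monotone, so $X^*$ is a singleton. If, in addition, $X^*$ is weakly sharp with modulus $\gamma$ or $\psi_a$ is linearly conditioned with constant $\gamma$, then the game is $(\gamma,a/2)$-conditioned.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), add $\ip{F(x)-F(x^*)}{x-x^*}\ge\mu\,d(x)^2$ to \eqref{eq:sharp}.

For (b), note that $\psi_a(\cdot,y)$ vanishes at $y$ and has gradient $F(y)$ there. Thus, for $x,y\in X$,
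\[
\ip{F(y)}{x-y}\le\psi_a(x,y)\le\ip{F(x)}{x-y}-\frac a2\norm{x-y}^2,
\]
by (H$_a$) on the left and (A2) on the right. This proves $a/2$-monotonicity. In the weakly sharp case, apply (a). In the linearly conditioned case, use the right inequality with $y$ equal to the unique NNE.
\end{proof}

\begin{remark}
Under (H$_a$), the functions $\psi_a(\cdot,x^*)$ and $V_a$ are convex on $X$ and vanish at the unique NNE $x^*$. The inequalities in Theorem \ref{thm:equiv} then extend along segments to all of $X$, which recovers \cite[Theorems 3.1 and 4.1]{sv}.
\end{remark}

\subsection{Estimates for One Proximal Step}

A continuous map $T$ gives a solvable problem $VI(T,X)$ if, for some $z\in X$, the set $\{y\in X:\ip{T(y)}{y-z}<0\}$ is bounded \cite[Section 2.2]{fp}. Under \eqref{eq:cond} we have $\ip{rF(y)+y-x}{y-x^*}\ge\ip{y-x}{y-x^*}$, so $J_r(x)\ne\emptyset$ for every $x\in\R^n$. Put
\[
h_r(t)=r(\gamma t+\mu t^2).
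\]

\begin{lemma}\label{lem:step}
Let the game be $(\gamma,\mu)$-conditioned. Let $x\in\R^n$, $r>0$ and $y\in J_r(x)$, and put $s=\norm{x-y}$ and $t=d(y)$. Then
\begin{align}
h_r(t)&\le st,\label{eq:s1}\\
d(x)^2&\ge t^2+2h_r(t)+s^2,\label{eq:s2}\\
d\big(y+\beta(y-x)\big)^2&\le t^2-2\beta h_r(t)+\beta^2s^2\quad\text{for all }\beta\ge0.\label{eq:s3}
\end{align}
If $y\notin X^*$, then
\begin{equation}\label{eq:s4}
d(x)\ge(1+r\mu)\,d(y)+r\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Taking $z=x^*$ in \eqref{eq:prox} and using \eqref{eq:cond}, we get
\[
\ip{x-y}{y-x^*}\ge r\ip{F(y)}{y-x^*}\ge h_r(t)\quad\text{for all }x^*\in X^*.
\]
First let $x^*$ be a point of $X^*$ nearest to $y$. The Cauchy--Schwarz inequality gives \eqref{eq:s1}, and expanding $\norm{(y-x^*)-\beta(x-y)}^2$ gives \eqref{eq:s3}. Next let $x^*$ be nearest to $x$. Expanding $\norm{(y-x^*)+(x-y)}^2$ and using $\norm{y-x^*}\ge t$ gives \eqref{eq:s2}. Finally, if $t>0$, then \eqref{eq:s1} and \eqref{eq:s2} give $d(x)^2\ge(t+h_r(t)/t)^2$, which is \eqref{eq:s4}.
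\end{proof}

\section{Finite Termination of Iterative Algorithms}\label{sec:finite}

\subsection{The Proximal Point Algorithm}

By Theorem \ref{thm:cond}, the following result contains \cite[Theorem 5.1]{sv}. It also replaces the assumption $\liminf r_k>0$ made there by $\sum r_k=\infty$.

\begin{theorem}\label{thm:ppa}
Let the game be $(\gamma,\mu)$-conditioned, and let $x_k\in J_{r_k}(x_{k-1})$ with $r_k>0$ for $k\ge1$. If
\begin{equation}\label{eq:ppa}
d(x_0)\le\gamma\sum_{k=1}^Kr_k\prod_{j<k}(1+\mu r_j),
\end{equation}
then $x_k\in X^*$ for all $k\ge K$. Moreover, there is a $\mu$-monotone game, weakly sharp with modulus $\gamma$ and satisfying (H$_{2\mu}$) if $\mu>0$, in which $x_K\notin X^*$ for every $x_0\in X$ that violates \eqref{eq:ppa}.
\end{theorem}

\begin{proof}
By \eqref{eq:s2}, $d(x_k)$ is nonincreasing. If $x_K\notin X^*$, then \eqref{eq:s4} applies to each of the first $K$ steps. Combining these inequalities shows that $d(x_0)$ is strictly larger than the right side of \eqref{eq:ppa}.

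For the second claim, use Lemma \ref{lem:game} with $Z=[0,\infty)$ and $G(z)=\gamma+\mu z$. The unique solution $0$ satisfies \eqref{eq:sharp}, and $J_r^G(z)=\max\{0,(z-r\gamma)/(1+r\mu)\}$. Iterating this formula proves the claim.
\end{proof}

\subsection{An Optimal Algorithm}

Fix $\gamma>0$ and $\mu\ge0$. For $r>0$ write $\alpha=r\gamma$, $\kappa=r\mu$ and $h=h_r$. For $\rho\ge0$ and $q>0$ put
\begin{equation}\label{eq:phi}
m=\sqrt{\rho^2+q^2},\qquad p(q)=q+\frac{h(m)}q,\qquad \Phi_r(\rho)=\inf_{q>0}\sqrt{\rho^2+p(q)^2}.
\end{equation}
Then $\Phi_r(0)=\alpha$, and $\Phi_r(\rho)\ge\alpha$ for all $\rho$. For $\rho>0$,
\begin{equation}\label{eq:pprime}
p'(q)=1+\frac{h'(m)}m-\frac{h(m)}{q^2}=1+\kappa-\frac{\rho^2}{q^2}\Big(\kappa+\frac\alpha m\Big).
\end{equation}
This increases strictly from $-\infty$ to $1+\kappa$, so $p$ has a unique minimizer $Q_r(\rho)$. Since $p'(\rho)=1-\alpha/(\sqrt2\rho)$,
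\begin{equation}\label{eq:qrho}
Q_r(\rho)\le\rho\quad\text{whenever}\quad r\gamma\le\sqrt2\,\rho.
\end{equation}

Given $K\ge1$ and $r_1,\dots,r_K>0$, define
\begin{equation}\label{eq:radii}
R_K=0,\qquad R_{k-1}=\Phi_{r_k}(R_k)\ \ (1\le k\le K),\qquad q_k=Q_{r_k}(R_k)\ \ (1\le k<K).
\end{equation}
Starting from $x_0$, the algorithm computes
\begin{equation}\label{eq:alg}
y_k\in J_{r_k}(x_{k-1})\ \ (k\le K),\qquad
x_k=y_k+q_k\frac{y_k-x_{k-1}}{\norm{y_k-x_{k-1}}}\ \ (k<K),
\end{equation}
with $x_k=y_k$ if $y_k=x_{k-1}$, and returns $y_K$. The centres $x_k$ may leave $X$, but every $y_k$ is feasible. Extrapolation by a prescribed length has been used to obtain finite convergence when the target set has interior points \cite{bwwx}. Here $X^*$ may be a single point, and the result depends on the particular lengths \eqref{eq:radii}.

We compare \eqref{eq:alg} with all methods of the following kind.

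\begin{definition}
A \emph{deterministic method with parameters $r_1,\dots,r_K$}, applied to a monotone game, works as follows. For $k=1,\dots,K$ it chooses $\xi_k\in\R^n$ and $r_k'\in[0,r_k]$ as arbitrary functions of the earlier answers, and it receives the answer $J_{r_k'}(\xi_k)$. It then outputs a point $\xi_{K+1}$, which is an arbitrary function of all the answers. The method may know $\gamma$, $\mu$ and a bound on the initial distance. It has no other access to $X$ or to the losses.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $\mu\ge0$ and $r_1,\dots,r_K>0$, and define $R_0$ by \eqref{eq:radii}.
\begin{itemize}
\item[(a)] Suppose that $r_k\le\sqrt2\,r_{k+1}$ for $k<K$, as is the case for constant or increasing parameters. If the game is $(\gamma,\mu)$-conditioned and $d(x_0)\le R_0$, then the point $y_K$ in \eqref{eq:alg} is a normalized Nash equilibrium.
\item[(b)] Let $D>R_0$ and $\ell\ge2K+2$. For every deterministic method on $\R^{2\ell}$ with parameters $r_1,\dots,r_K$, there is a two-player game with quadratic losses for which the output is not a normalized Nash equilibrium. This game is $\mu$-monotone, and $X^*$ is a singleton that is weakly sharp with modulus $\gamma$. The set $X$ is a polytope containing $x_0=0$, and $d(x_0)\le D$. If $\mu>0$, the game satisfies (H$_{2\mu}$).
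\end{itemize}
\end{theorem}

Part (a) rests on the following lemma.

\begin{lemma}\label{lem:key}
Let the game be $(\gamma,\mu)$-conditioned, let $0<r\gamma\le\sqrt2\,\rho$, and put $q=Q_r(\rho)$. Suppose that $d(x)\le\Phi_r(\rho)$ and $y\in J_r(x)$. Define $x^+=y+q(y-x)/\norm{y-x}$, with $x^+=y$ if $y=x$. Then $d(x^+)\le\rho$.
\end{lemma}

\begin{proof}
Let $s=\norm{x-y}$ and $t=d(y)$. If $s=0$, then $t=0$ by \eqref{eq:s1} and we are done. Let $s>0$, and put $w=\rho^2-q^2$, which is nonnegative by \eqref{eq:qrho}. Inequality \eqref{eq:s3} with $\beta=q/s$ gives
\begin{equation}\label{eq:goal}
d(x^+)^2-\rho^2\le t^2-w-\frac{2q\,h(t)}s.
\end{equation}
We may therefore assume that $t>\sqrt w$.

Put $\sigma(\tau)=\Phi_r(\rho)^2-\tau^2-2h(\tau)$. By \eqref{eq:s2}, $0<s^2\le\sigma(t)$. So $t$ belongs to the open interval $I=\{\tau>\sqrt w:\sigma(\tau)>0\}$. On $I$ consider
\[
f(\tau)=\sqrt{\sigma(\tau)}\;\frac{\tau^2-w}{h(\tau)}
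=\sqrt{\sigma(\tau)}\,\Big(1-\frac w{\tau^2}\Big)\frac{\tau}{\alpha+\kappa\tau}.
\]
The three factors on the right are positive and concave on $I$. Hence $\ln f$ is concave.

We claim that $f$ attains its maximum at $m=\sqrt{\rho^2+q^2}$. By \eqref{eq:phi},
\begin{equation}\label{eq:phisq}
\Phi_r(\rho)^2=m^2+2h(m)+\frac{h(m)^2}{q^2}.
\end{equation}
Thus $\sigma(m)=h(m)^2/q^2$. Also $m^2-w=2q^2$. It follows that $m\in I$ and $f(m)=2q$. By \eqref{eq:pprime}, the equation $p'(q)=0$ reads $m+h'(m)=m\,h(m)/q^2$. Using it twice,
\[
(\ln f)'(m)=-\frac{q^2\,(m+h'(m))}{h(m)^2}+\frac m{q^2}-\frac{h'(m)}{h(m)}
=\frac m{q^2}-\frac{m+h'(m)}{h(m)}=0.
\]
This proves the claim. Consequently $s(t^2-w)/h(t)\le f(t)\le2q$, and the right side of \eqref{eq:goal} is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $1\le k<K$ we have $R_k=\Phi_{r_{k+1}}(R_{k+1})\ge r_{k+1}\gamma\ge r_k\gamma/\sqrt2$. By induction, Lemma \ref{lem:key} gives $d(x_k)\le R_k$ for $0\le k<K$. In particular $d(x_{K-1})\le R_{K-1}=r_K\gamma$, so $y_K\in X^*$ by \eqref{eq:s4}.
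\end{proof}

\subsection{The Lower Bound}

We construct a problem in which each proximal step reveals at most one new coordinate, and then hide the coordinates by a rotation. This scheme goes back to Nemirovsky and Yudin \cite{ny}. It has given exact bounds for smooth minimization \cite{dt} and for residuals of monotone operators \cite{park}. The instance needed here is an affine variational inequality on a simplex whose shape is determined by \eqref{eq:radii}. Let $e_1,\dots,e_{K+1}$ be the standard basis of $\R^{K+1}$.

\begin{lemma}\label{lem:chain}
Let $D>R_0$. There are a simplex $Z\subset\R^{K+1}$ containing $0$, a map $G(z)=Sz+\mu z+b$ with $S$ skew-symmetric, and a point $z^*\in Z$ such that:
\begin{itemize}
\item[(i)] $\norm{z^*}\le D$ and $\ip{z^*}{e_{K+1}}>0$;
\item[(ii)] $\ip{G(z^*)}{z-z^*}\ge\gamma\norm{z-z^*}$ for all $z\in Z$;
\item[(iii)] if $1\le k\le K$, $0\le r\le r_k$ and $x\in\spn\{e_i:i<k\}$, then $J_r^G(x)\in\spn\{e_i:i\le k\}$.
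\end{itemize}
\end{lemma}

\begin{proof}
Take $q_1,\dots,q_{K-1}$ from \eqref{eq:radii}. For $\varepsilon>0$ put $q_K=\varepsilon$ and $\rho_K=\varepsilon^2$. For $k=K,\dots,1$ define
\[
m_k=\sqrt{\rho_k^2+q_k^2},\quad s_k=\frac{h_{r_k}(m_k)}{q_k},\quad p_k=q_k+s_k,\quad \rho_{k-1}=\sqrt{\rho_k^2+p_k^2}.
\]
As $\varepsilon\downarrow0$, we have $\rho_{K-1}\to r_K\gamma=R_{K-1}$. For $k<K$, the map $\rho_k\mapsto\rho_{k-1}$ is continuous and sends $R_k$ to $R_{k-1}$. Hence $\rho_0\to R_0$. Fix $\varepsilon$ so that $\rho_0\le D$.

Let $Z=\conv\{v_0,\dots,v_{K+1}\}$, where $v_0=0$,
\[
v_k=\sum_{i<k}p_ie_i+s_ke_k\quad(1\le k\le K),\qquad
z^*=v_{K+1}=\sum_{i\le K}p_ie_i+\rho_Ke_{K+1}.
\]
Then $\norm{z^*}=\rho_0$, which proves (i), and $\norm{z^*-v_k}=m_k$ for $1\le k\le K$. For $1\le k<j$, the vector $v_j-v_k$ has its first $k-1$ coordinates equal to zero and its $k$th coordinate equal to $q_k$. Therefore
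\begin{equation}\label{eq:gram}
\ip{v_i}{v_j-v_k}=0\ \ (i<k<j),\qquad \ip{v_k}{v_j-v_k}=s_kq_k\ \ (1\le k<j).
\end{equation}

For $1\le i\le K$ put
\[
\omega_i=\Big(\mu+\frac1{r_i}\Big)s_iq_i=\mu s_iq_i+\gamma m_i+\mu m_i^2.
\]
The vectors $v_1,\dots,v_{K+1}$ form a basis. We can thus define a skew-symmetric matrix $S$ and a vector $b$ by
\begin{align*}
\ip{Sv_i}{v_j}&=-\omega_i&&(1\le i<j\le K+1),\\
\ip b{v_j}&=-\gamma\rho_0-\mu\rho_0^2&&(1\le j\le K+1).
\end{align*}

We verify (ii). Let $1\le i\le K$. By \eqref{eq:gram}, $\ip{z^*}{z^*-v_i}=m_i^2+s_iq_i$, and so
\[
\ip{G(z^*)}{v_i-z^*}=\omega_i-\mu(m_i^2+s_iq_i)=\gamma m_i.
\]
Also $\ip{G(z^*)}{v_0-z^*}=-\mu\rho_0^2-\ip b{z^*}=\gamma\rho_0$. Thus (ii) holds with equality at every vertex. It holds on $Z$ by convexity of the norm.

We verify (iii). Put $T(z)=rG(z)+z-x$, and let $y$ solve the variational inequality for $T$ on the face $\conv\{v_0,\dots,v_k\}$. Then $y=\sum_{i=1}^k\lambda_iv_i$ with $\lambda_i\ge0$, and $\ip{T(y)}{v_j-y}\ge0$ for $j\le k$. Now let $j>k$. The vectors $x$ and $b$ are orthogonal to $v_j-v_k$. So are $v_i$ and $Sv_i$ for $1\le i<k$, by \eqref{eq:gram} and the definition of $S$. Hence
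\[
\ip{T(y)}{v_j-v_k}=\lambda_k\big[-r\omega_k+(1+r\mu)s_kq_k\big]
=\lambda_ks_kq_k\Big(1-\frac r{r_k}\Big)\ge0.
\]
Adding $\ip{T(y)}{v_k-y}\ge0$ gives $\ip{T(y)}{v_j-y}\ge0$. So $y$ solves $VI(T,Z)$. This solution is unique, and therefore $J_r^G(x)=y\in\spn\{e_i:i\le k\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $Z$, $G$ and $z^*$ from Lemma \ref{lem:chain}. We run the method and choose orthonormal vectors $u_1,\dots,u_{K+1}\in E_\ell$ along the way. Once the method has produced $\xi_k$, we choose a unit vector $u_k\in E_\ell$ orthogonal to $u_1,\dots,u_{k-1}$ and to $\xi_1,\dots,\xi_k$. This is possible because there are at most $2K+1<\ell$ linear conditions. If $k\le K$, we then give the answer
\[
\sum_{i\le k}\ip{z_k}{e_i}u_i,\qquad\text{where}\quad z_k=J^G_{r_k'}\Big(\sum_{i<k}\ip{\xi_k}{u_i}e_i\Big).
\]

At the end, define $U$ by $Ue_i=u_i$ and take the game of Lemma \ref{lem:game}. Since $u_i\perp\xi_k$ for $i\ge k$, we have $U^T\xi_k=\sum_{i<k}\ip{\xi_k}{u_i}e_i$. By (iii), the $k$th answer equals $Uz_k=J_{r_k'}(\xi_k)$. The run we constructed is thus the run of the method on this game.

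By (ii), $z^*$ solves $VI(G,Z)$. Any solution $z$ satisfies
\[
0\ge\ip{G(z)}{z-z^*}\ge\ip{G(z^*)}{z-z^*}\ge\gamma\norm{z-z^*},
\]
so $X^*=\{Uz^*\}$. This set is weakly sharp with modulus $\gamma$ by (ii) and Lemma \ref{lem:sharp}, and $d(0)\le D$ by (i). Finally, $\ip{\xi_{K+1}}{u_{K+1}}=0<\ip{Uz^*}{u_{K+1}}$, so the output is not in $X^*$.
\end{proof}

\begin{remark}
When $r_k\le\sqrt2\,r_{k+1}$, Theorems \ref{thm:cond} and \ref{thm:main} show that $R_0$ is the exact threshold for weakly sharp $\mu$-monotone games. With $\mu=a/2$, it is also the exact threshold for weakly sharp games satisfying (H$_a$). We make no optimality claim for faster decreasing parameters, for randomized methods, for a fixed small dimension, or for methods that are given a description of $X$.
\end{remark}

\subsection{The Optimal Number of Steps for a Constant Parameter}

Let $r_k=r$ for all $k$, and put $D_K=\Phi_r^K(0)$. By Theorem \ref{thm:main}, the optimal number of steps for an initial distance at most $D>0$ is
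\[
K^*(D)=\min\{K\ge1:D\le D_K\}.
\]

\begin{theorem}\label{thm:size}
Put $\Sigma_K=\sum_{j=0}^{K-1}(1+2r\mu)^j$. Then $D_1=r\gamma$ and
\begin{equation}\label{eq:size}
r\gamma\,\Sigma_K<D_K<2r\gamma\,\Sigma_K\quad\text{for }K\ge2.
\end{equation}
If $\mu=0$, then $D_K=r\gamma\,(2K-\frac12\ln K+O(1))$. Consequently
\[
K^*(\Delta r\gamma)=\frac\Delta2+\frac14\ln\Delta+O(1)\quad\text{as }\Delta\to\infty.
\]
\end{theorem}

\begin{proof}
Put $\chi=1+2\kappa$. Inequality \eqref{eq:size} follows by induction from $D_1=\alpha$ and
\begin{equation}\label{eq:sandwich}
\chi\rho+\alpha<\Phi_r(\rho)\le\chi\rho+2\alpha\quad\text{for }\rho>0.
\end{equation}

For the left inequality, take $q=Q_r(\rho)$ and write $p(q)=\bar p+\alpha m/q$, where
\[
\bar p=q+\frac{\kappa m^2}q=(1+\kappa)q+\frac{\kappa\rho^2}q\ge2\rho\sqrt{\kappa(1+\kappa)}.
\]
Then $\rho^2+\bar p^2\ge\chi^2\rho^2$. Since $m>\max\{\rho,q\}$ and $m^2\ge2\rho q$, we also have $\bar p\,m/q=m+\kappa m^3/q^2>\chi\rho$. Hence $\rho^2+p(q)^2>(\chi\rho+\alpha)^2$.

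For the right inequality, let $m$ be the positive root of $(1+\kappa)m^2-\alpha m=\chi\rho^2$. Then $m>\rho$, and we take $q=\sqrt{m^2-\rho^2}$ in \eqref{eq:phi}. The equation for $m$ gives $h(m)=\chi q^2$ and $(1+\kappa)q^2=\kappa\rho^2+\alpha m$. Thus $p(q)=2(1+\kappa)q$ and, with $u=(1+\kappa)m$,
\[
\rho^2+p(q)^2=\chi^2\rho^2+4\alpha u.
\]
Since $u(u-\alpha)=(1+\kappa)\chi\rho^2\le\chi^2\rho^2$, we have $u\le\alpha+\chi\rho$. This proves \eqref{eq:sandwich}.

Now let $\mu=0$. By homogeneity we may take $\alpha=1$. The equation $p'(q)=0$ becomes $q^2m=\rho^2$. Together with $q^2=m^2-\rho^2$ and \eqref{eq:phisq}, it gives
\begin{equation}\label{eq:param}
\rho^2=\frac{m^3}{m+1},\qquad\Phi_r(\rho)^2=m^2+3m+1.
\end{equation}
As $\rho\to\infty$, it follows that
\[
\rho=m-\frac12+\frac3{8m}+O(m^{-2}),\qquad\Phi_r(\rho)=m+\frac32-\frac5{8m}+O(m^{-2}).
\]
Therefore $D_{K+1}=D_K+2-1/D_K+O(D_K^{-2})$. Since $D_K\ge K$, summation gives $D_K=2K+O(\ln K)$. Then $1/D_K=1/(2K)+O(K^{-2}\ln K)$, and a second summation gives $D_K=2K-\frac12\ln K+O(1)$. Inverting this relation gives the formula for $K^*$.
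\end{proof}

\begin{remark}\label{rem:compare}
For a $\mu$-monotone problem, the accelerated methods of \cite{kim} (for $\mu=0$) and \cite{park} guarantee $\norm{x-J_r(x)}\le d(x_0)/\Sigma_K$ at the centre $x$ of the $K$th step. By \eqref{eq:s1}, a residual smaller than $r\gamma$ implies $J_r(x)\in X^*$. These results therefore give termination when $d(x_0)<r\gamma\,\Sigma_K$. By \eqref{eq:size}, our radius is strictly larger for every $K\ge2$ and every $\mu\ge0$. For $\mu=0$ the ratio of the two radii tends to $2$, and \eqref{eq:param} gives $D_2\approx2.594\,r\gamma$ and $D_3\approx4.355\,r\gamma$.
\end{remark}

The lengths $q_k$ depend on $\gamma$, $\mu$ and $K$. For $\mu=0$, the leading term of $K^*$ is also reached by the relaxed PPA of \cite{eb} with a universal choice of relaxation factors.

\begin{theorem}\label{thm:free}
Let the game be $(\gamma,0)$-conditioned, and let $\Delta=d(x_0)/(r\gamma)\ge2$. For $k\ge1$ let
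\[
y_k\in J_r(x_{k-1}),\qquad x_k=y_k+(1-k^{-1/2})(y_k-x_{k-1}).
\]
Then $y_k\in X^*$ for some $k\le\Delta/2+O(\sqrt\Delta\ln\Delta)$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
Suppose that $y_1,\dots,y_K\notin X^*$, and put $d_k=d(x_k)$. Fix $k\le K$, and let $\beta=1-k^{-1/2}$ and $t=d(y_k)$. By \eqref{eq:s4}, $0<t\le d_{k-1}-\alpha$. By \eqref{eq:s2} and \eqref{eq:s3},
\[
d_k^2\le t^2-2\beta\alpha t+\beta^2(d_{k-1}^2-t^2-2\alpha t).
\]
The right side is convex in $t$. Its values at $t=0$ and $t=d_{k-1}-\alpha$ are $\beta^2d_{k-1}^2$ and $(d_{k-1}-(1+\beta)\alpha)^2$. Since $d_{k-1}>\alpha$, we have $(1+\beta)\alpha-d_{k-1}<\beta d_{k-1}$. Thus
\[
d_k\le\max\{\beta d_{k-1},\ d_{k-1}-(1+\beta)\alpha\}.
\]
In particular $\Delta\alpha=d_0\ge\dots\ge d_{K-1}>\alpha$.

Consider the steps $k\le K-1$. If the first term is the maximum, the distance is multiplied by at most $e^{-1/\sqrt K}$. There are at most $\sqrt K\ln\Delta$ such steps. Each other step reduces the distance by at least $(2-k^{-1/2})\alpha$. Since $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, there are at most $\Delta/2+\sqrt K$ of these. Hence
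\[
K\le1+\frac\Delta2+\sqrt K\,(1+\ln\Delta).
\]
This gives first $K=O(\Delta)$ and then $K\le\Delta/2+O(\sqrt\Delta\ln\Delta)$.
\end{proof}

\subsection{Application to Games with Quadratic Losses}

Following \cite[Theorem 5.2]{sv}, let
\[
\theta_i(x)=\tfrac12x_i^TA_{ii}x_i+\sum_{l\ne i}x_l^TA_{li}x_i,
\]
where each $A_{ii}$ is symmetric. Let $C$ be the block matrix with diagonal blocks $\frac12A_{ii}$ and off-diagonal blocks $A_{li}$. Suppose that the smallest eigenvalue $\delta$ of $C+C^T$ is positive. For proximal parameters bounded below by $r$, the estimate in \cite{sv} is $1+d(x_0)^2/(r\gamma)^2$ steps. It can be replaced by a logarithmic one.

\begin{theorem}
In this game, let $X^*$ be weakly sharp with modulus $\gamma$, and let $x_0\notin X^*$. Put
\[
K_1=\left\lceil\frac{\ln(1+\delta\,d(x_0)/\gamma)}{\ln(1+\delta r)}\right\rceil,\qquad
K_2=\left\lceil\frac{\ln(1+2\delta\,d(x_0)/\gamma)}{\ln(1+2\delta r)}\right\rceil.
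\]
The PPA with $r_k\ge r>0$ reaches the equilibrium within $K_1$ steps. Algorithm \eqref{eq:alg} with $r_k=r$, $\mu=\delta$ and $K=K_2$ returns the equilibrium.
\end{theorem}

\begin{proof}
The matrices $A_{ii}$ are the diagonal blocks of $C+C^T$, so their eigenvalues are at least $\delta$. The map $F$ is linear, and
\[
\ip{F(x)}x=x^TCx+\tfrac12\sum_ix_i^TA_{ii}x_i\ge\delta\norm x^2.
\]
The game is thus $\delta$-monotone, and it is $(\gamma,\delta)$-conditioned by Theorem \ref{thm:cond}(a). The right side of \eqref{eq:ppa} is at least $\gamma((1+\delta r)^K-1)/\delta$, which is at least $d(x_0)$ for $K=K_1$. By Theorem \ref{thm:size}, $D_K\ge\gamma((1+2\delta r)^K-1)/(2\delta)$, which is at least $d(x_0)$ for $K=K_2$. The two claims now follow from Theorems \ref{thm:ppa} and \ref{thm:main}(a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{aan} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, \emph{Optim. Lett.} 11 (2017), 1647--1662. Theorem numbers refer to arXiv:1705.03271.

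\bibitem{bwwx} H. H. Bauschke, C. Wang, X. Wang, J. Xu, On the finite convergence of a projected cutter method, \emph{J. Optim. Theory Appl.} 165 (2015), 901--916.

\bibitem{bertsekas} D. P. Bertsekas, \emph{Convex Optimization Algorithms}, Athena Scientific, 2015.

\bibitem{burke} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, \emph{SIAM J. Control Optim.} 31 (1993), 1340--1359.

\bibitem{dt} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, \emph{J. Complexity} 68 (2022), 101590.

\bibitem{eb} J. Eckstein, D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, \emph{Math. Program.} 55 (1992), 293--318.

\bibitem{ffp} F. Facchinei, A. Fischer, V. Piccialli, On generalized Nash games and variational inequalities, \emph{Oper. Res. Lett.} 35 (2007), 159--164.

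\bibitem{fp} F. Facchinei, J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

\bibitem{ferris} M. C. Ferris, Finite termination of the proximal point algorithm, \emph{Math. Program.} 50 (1991), 359--366.

\bibitem{hk} A. von Heusinger, C. Kanzow, Optimization reformulations of the generalized Nash equilibrium problem using Nikaido--Isoda-type functions, \emph{Comput. Optim. Appl.} 43 (2009), 353--377.

\bibitem{jia} Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643 (2026).

\bibitem{kim} D. Kim, Accelerated proximal point method for maximally monotone operators, \emph{Math. Program.} 190 (2021), 57--87.

\bibitem{marcotte} P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, \emph{SIAM J. Optim.} 9 (1998), 179--189.

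\bibitem{matsushita} S. Matsushita, L. Xu, On finite convergence of iterative methods for variational inequalities in Hilbert spaces, \emph{J. Optim. Theory Appl.} 161 (2014), 701--715.

\bibitem{moudafi} A. Moudafi, On finite and strong convergence of a proximal method for equilibrium problems, \emph{Numer. Funct. Anal. Optim.} 28 (2007), 1347--1354.

\bibitem{ny} A. S. Nemirovsky, D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{nguyen} L. V. Nguyen, Q. H. Ansari, X. Qin, Linear conditioning, weak sharpness and finite convergence for equilibrium problems, \emph{J. Global Optim.} 77 (2020), 405--424.

\bibitem{park} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. 39th International Conference on Machine Learning}, 2022.

\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, \emph{Econometrica} 33 (1965), 520--534.

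\bibitem{sv} A. Sultana, S. Valecha, Finite convergence criteria for normalized Nash equilibrium through weak sharpness and linear conditioning, arXiv:2302.00961 (2023).

\bibitem{xiu} N. Xiu, J. Zhang, On finite convergence of proximal point algorithms for variational inequalities, \emph{J. Math. Anal. Appl.} 312 (2005), 148--158.

\end{thebibliography}

\end{document}
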